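# A Short Proof of the Characterization of Hopfield Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

Recognition of languages by finite recurrent threshold networks with symmetric weights is considered. Šíma and Wiedermann characterized these languages as the regular languages satisfying the Hopfield condition, with $O(n)$ neurons sufficing for a regular expression of length $n$. A short, self-contained proof of this theorem is given, including the linear size and the unit output delay. No cycles or nested iterations of the expression are analyzed. Instead, the state of an automaton is passed among a constant number of blocks of neurons, only one of which is enabled at a time. The same proof shows that any neuromaton whose language satisfies the condition can be made symmetric with a linear increase in size. The bound $\Theta(n)$ for general neuromata is also proved, and it is shown to hold for symmetric ones.

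## 1 Introduction

A neuromaton is a finite recurrent network of threshold neurons which reads one bit per step and reports whether the string read so far belongs to a language. Šíma and Wiedermann [11] showed that $\Theta(n)$ neurons are sufficient, and in the worst case necessary, for a regular expression of length $n$. They also determined the power of neuromata with symmetric weights [11, Theorems 8 and 9], following the preliminary paper [9]. These recognize exactly the regular languages in which membership eventually stops depending on the number of consecutive repetitions of a two-bit string, and $O(n)$ neurons still suffice. This characterization, with its size bound, is the main theorem proved here.

The difficult part is the construction of the symmetric network. The only earlier argument known to us, that of [9, 11], modifies a network shaped like the regular expression. In every simple cycle it selects a pattern of three bits, shifts a decreasing sequence of weights to that place, and adds and duplicates neurons. These changes must then be reconciled for overlapping cycles and for nested iterations.

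Our construction never looks inside the automaton it simulates. Suppose that a network consists of blocks, of which only one is enabled at a time. If control can pass from one block to another but never directly back, the weights between them may be mirrored without any effect. Let the last few input bits select the block. A step can then be reversed only where the input has period two. We cover the beginning of such a stretch with a counter. When the counter runs out, the Hopfield condition allows the simulation to rest.

Several ingredients are known. The energy argument for period two goes back to Goles and his coauthors [2, 4] and is also used in [11]. Scaling weights to suppress feedback is standard [8, 13]. Symmetric networks with exponentially long transients were constructed by Goles and Martínez [3], and our counter is a variant of that doubling construction. Orponen [7] used such a counter to drive a symmetric simulation of a convergent asymmetric network, and Šíma, Orponen and Antti-Poika [10] reduced the size to linear. Those simulations have no online input and spend several steps on each simulated step. What we add is the use of the input window, a vertex of the de Bruijn graph [1], to give the computation a direction with no loss of time.

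Sections 2 and 3 fix the notation. In section 4 we prove the bound $\Theta(n)$ for general neuromata, which introduces blocks in their simplest form. In section 5 we show that the Hopfield condition is necessary, and in section 6 that it is sufficient. No result of [11] is used.

## 2 Regular Languages

All strings are binary. Regular expressions are built from $\emptyset$, the empty string $e$, $0$ and $1$ by union, concatenation and iteration. An expression $\alpha$ has length $|\alpha|$, with powers written out, and denotes the language $[\alpha]$. We recall a textbook fact, based on Thompson's construction [12].

**Theorem 1** *The language $[\alpha]$ is recognized by a nondeterministic automaton with at most $2|\alpha|$ states, a set of initial states, and no empty transitions.*

**Proof:** Give each subexpression an entry state and an exit state. For $0$, $1$ and $e$ join them by a transition so labeled, and for $\emptyset$ leave them unjoined. Using empty transitions, connect the operands of a union in parallel, those of a concatenation in series, and that of an iteration in a loop which can be bypassed. Close the initial set and the target set of each transition under the empty transitions, and then delete these. □

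## 3 Neuromata

We use the model of [11].

**Definition 1** *A* network *has a finite set of neurons with states in $\{0,1\}$, integer weights $w_{ij}$ of the edges from $j$ to $i$, and integer thresholds $h_i$. Loops are allowed, and weight zero means no edge. The* size *is the number of neurons. In the state $s$, neuron $i$ has the* excitation
$$\xi_i=\sum_j w_{ij}s(j)-h_i .$$
*All neurons are updated in parallel, and $i$ is* active *(in state 1) at the next step iff $\xi_i\ge0$.*

*A* neuromaton *is a network with distinguished neurons $inp$ and $out$, no edge into $inp$, and no edge from $inp$ to $out$. On input $x_1x_2\cdots$, the state of $inp$ at time $t\ge0$ is set to $x_{t+1}$. The other neurons start in a prescribed state. The string $x_1\cdots x_t$ is* accepted *iff $out$ is active at time $t+1$.*

The state of the non-input neurons at time $t$ is determined by $x_1\cdots x_t$ and decides acceptance. Hence a neuromaton of size $n$ is a deterministic automaton with $2^{n-1}$ states, and its language is regular.

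We specify neurons by their excitations, letting the name of a neuron or of a block of neurons stand for its state. Any affine function with integer coefficients is an admissible excitation. In particular, we may use the Hamming distance $\operatorname{dist}(s,\gamma)$ from a fixed binary vector $\gamma$, since it is a sum of terms $s(j)$ and $1-s(j)$.

The next notion lets us treat expressions and neuromata together.

**Definition 2** *A* threshold automaton *of dimension $n\ge1$ has the state set $\{0,1\}^n$, an initial state $z_0$, integer $n\times n$ matrices $W_0,W_1$, and an integer vector $f$. The bit $\sigma$ takes the state $z$ to $H(W_\sigma z)$, where $H$ replaces positive entries by 1 and all others by 0. A state $z$ is accepting iff $f\cdot z\ge1$.*

**Lemma 1**

(i) *The language $[\alpha]$ is recognized by a threshold automaton of dimension at most $2|\alpha|$.*

(ii) *The language of a neuromaton of size $n$ is recognized by a threshold automaton of dimension $n$.*

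**Proof:** (i) Take the transition matrices of the automaton in Theorem 1 and the characteristic vectors of its initial and accepting sets.

(ii) Use one coordinate for each non-input neuron and one which starts at 1 and copies itself. Row $i$ of $W_\sigma$ contains the weights $w_{ij}$, together with $\sigma w_{i,inp}-h_i+1$ in the constant coordinate. Let $f$ be the row of $out$, which does not depend on $\sigma$. □

## 4 Upper and Lower Bound

For the upper bound we keep one copy of the state for each input symbol, as in Minsky's construction [6].

**Theorem 2** *The language $[\alpha]$ is recognized by a neuromaton of size at most $4|\alpha|+2$.*

**Proof:** Take the threshold automaton from Lemma 1(i), of dimension $n$. Let $B_0,B_1$ be blocks of $n$ neurons, starting in $z_0$ and $0$, respectively. Neuron $i$ of $B_\sigma$ has the excitation
$$\bigl(W_\sigma(B_0+B_1)\bigr)_i-1-M\operatorname{dist}(inp,\sigma).$$
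For large $M$, induction shows that after reading $\sigma$ the block $B_\sigma$ holds the state of the automaton and the other block is zero. Give $out$ the excitation $f\cdot(B_0+B_1)-1$. □

For the lower bound we replace the witness language of [11] with a folklore one.

**Theorem 3** *The language $L_n=[(0+1)^\star1(0+1)^{n-1}]$, given by an expression of length $O(n)$, requires neuromata of size greater than $n$.*

**Proof:** If two $n$-bit strings differ in position $i$, then appending $0^{i-1}$ puts exactly one of them into $L_n$. The non-input neurons must therefore have at least $2^n$ states. □

## 5 Hopfield Languages

**Definition 3** *A network is* symmetric *if $w_{ij}=w_{ji}$ for all non-input neurons $i,j$. A symmetric neuromaton is a* Hopfield neuromaton*, and its language is a* Hopfield language*.*

**Definition 4** *A regular language $L$ satisfies the* Hopfield condition *if, for all strings $u,v$ and all $y\in\{0,1\}^2$, the truth value of $uy^mv\in L$ is the same for all sufficiently large $m$.*

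**Theorem 4** *The Hopfield condition holds for each Hopfield language.*

**Proof:** Run a Hopfield neuromaton on $x_1x_2\cdots=uyyy\cdots$. Let $s_t$ be the state of its non-input neurons and $W$ their weight matrix. Let $g_t$ be the vector with entries $w_{i,inp}x_t-h_i+\frac12$. An entry of $Ws_t+g_{t+1}$ is at least $\frac12$ where $s_{t+1}$ is 1, and at most $-\frac12$ elsewhere. Put
$$E_t=s_t\cdot Ws_{t-1}+g_t\cdot s_t+g_{t-1}\cdot s_{t-1}.$$
For large $t$ we have $g_{t+1}=g_{t-1}$, so the symmetry of $W$ gives
$$E_{t+1}-E_t=(s_{t+1}-s_{t-1})\cdot(Ws_t+g_{t+1})\ \ge\ \tfrac12\operatorname{dist}(s_{t+1},s_{t-1}).$$
Since $E_t$ is bounded, eventually $s_{t+1}=s_{t-1}$. Thus all strings $uy^m$ with large $m$ lead to the same state. □

## 6 Sufficiency of the Hopfield Condition

We first determine how long a periodic input must be followed.

**Lemma 2** *Let $L$ satisfy the Hopfield condition and be recognized by a deterministic automaton with $Q$ states. Then $uy^{Q}v\in L\iff uy^{Q+1}v\in L$ for all $u,v$ and all $y\in\{0,1\}^2$.*

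**Proof:** The states reached by $uy^m$ for $m\ge Q$ form a periodic sequence. Hence so do the truth values of $uy^mv\in L$. A periodic sequence which is eventually constant is constant. □

The next lemma is the usual scaling argument [8, 13]. It allows one-way connections between symmetric parts.

**Lemma 3** *Let the non-input neurons of a network be partitioned into $V_1,\dots,V_r$, with symmetric weights inside each part and no edge from a later part to an earlier one. Then there is a symmetric network with the same neurons, the same edges from $inp$, and the same computations.*

**Proof:** Let $r=2$, and let $M$ be an integer exceeding the sum of the absolute weights from $V_1$ to $V_2$. Replace every excitation $\xi$ in $V_1$ by $M(2\xi+1)$. This preserves the symmetry and the behavior of $V_1$, and its excitations now have absolute value at least $M$. Mirroring the edges from $V_1$ to $V_2$ changes them by less than $M$, and so has no effect. For $r>2$, apply this to $V_1\cup V_2$, merge the two parts, and repeat. □

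Now we build a counter whose two lowest neurons count modulo 3 for a long time. Throughout, the *phases* $0,1,2\in\mathbb Z_3$ are coded as $00,10,11$.

**Lemma 4** *Let $n\ge0$ and $T=3\cdot2^n$. There is a symmetric network of size $3n+2$, without input, which passes through distinct states $\gamma_0=0,\gamma_1,\dots,\gamma_{T-1}$ and then stays in $\gamma_{T-1}$. Two of its neurons $p,q$ show the phase $t\bmod3$ in the state $\gamma_t$.*

**Proof:** For $n=0$ take $\xi_p=q$ and $\xi_q=p-1$.

To double $T$ we add three neurons: $a$ notices that the run is ending, $b$ clears the network, and $c$ cancels $b$. Suppose that there are $m$ old neurons, with state $s$, of which $|s|$ are active. First add $a$ with
$$\xi_a=ma-\operatorname{dist}(s,\gamma_{T-3}).$$
It becomes active at time $T-2$ and remains so. Make this network symmetric by Lemma 3. Let the integer $M$ exceed the absolute values of all its excitations, and put $K=mM+1$. Add $b$ and $c$ with
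$$\xi_b=K(a+c)-M|s|-1,\qquad \xi_c=Kb+M|s|-K.$$
To keep symmetry, add $Kb$ to $\xi_a$ and $M(c-b)$ to the excitation of every old neuron.

Since $0\le M|s|<K$, the neuron $b$ computes $a\vee c$, and $c$ copies $b$. Starting from zero, $a,b,c$ therefore become permanently active at times $T-2,T-1,T$, respectively. The term $M(c-b)$ is nonzero only at time $T-1$, and it makes the old neurons zero at time $T$. So they run through $\gamma_0,\dots,\gamma_{T-1}$ twice and then stop. The neuron $c$ distinguishes the two runs, and the phases are correct because 3 divides $T$. □

The blocks of our neuromaton will be indexed by the last four input bits and a phase.

**Definition 5** *A* label *is one of the 48 elements of $\{0,1\}^4\times\mathbb Z_3$, coded by six bits. Let $\omega=\omega_0\cdots\omega_4$ be a five-bit string. The ordered pair of labels*
$$\bigl((\omega_0\omega_1\omega_2\omega_3,\ i),\ (\omega_1\omega_2\omega_3\omega_4,\ j)\bigr)$$
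*is a* move *on the bit $\omega_4$ if $j=i+1$ or $\omega$ does not have period two. It is a* rest *if $j=i$ and $\omega$ has period two. (Constant strings have period two as well.)*

The construction depends on the following property.

$(*)$ *The reverse of a rest is a rest. The reverse of a move is neither a move nor a rest.*

Indeed, the reversed pair has the displayed form iff $\omega_2\omega_3\omega_4=\omega_0\omega_1\omega_2$, that is, iff $\omega$ has period two. Its own five-bit string $\omega_1\omega_2\omega_3\omega_4\omega_3$ then has period two as well. Reversal turns the phase difference $0$ into $0$, and the difference $1$ into $-1\notin\{0,1\}$.

**Lemma 5** *For $n\ge1$ there is a symmetric network of size $3n+8$, including $inp$, in which six neurons show a label $\lambda_t$ at time $t-1$, for each $t\ge1$. Put $\lambda_0=(0000,2)$. For every input and every $t\ge1$, either*

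(i) *$(\lambda_{t-1},\lambda_t)$ is a move on $x_t$, or*

(ii) *$(\lambda_{t-1},\lambda_t)$ is a rest, and $x_1\cdots x_t$ ends in $y^{2^n+1}$ for some $y\in\{0,1\}^2$.*

**Proof:** Put $x_t=0$ for $t\le0$, and call $t$ a *break* if $x_t\ne x_{t-2}$. We restart the counter of Lemma 4 after each break.

All non-input neurons start at zero. A chain of copying neurons $inp\to d_1\to d_2\to d_3$ makes $(d_3,d_2,d_1,inp)$ show $x_{t-3}\cdots x_t$ at time $t-1$. These four neurons and $p,q$ show the label. Add two neurons with the excitations $inp-d_2-1$ and $d_2-inp-1$. One of them is active at time $t$ iff $t$ is a break. Connect both to all counter neurons by sufficiently large negative weights. Then the counter is in $\gamma_0$ at time $t+1$ if $t$ is a break, and otherwise it makes its normal step. Lemma 3 makes the network symmetric, with the five added neurons as single parts and the counter last.

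For $t=1$ the phase goes from 2 to 0, so (i) holds. It also holds whenever $x_{t-4}\cdots x_t$ does not have period two. In the remaining case $t\ge2$ and none of $t-2,t-1,t$ is a break. The counter then makes a normal step from time $t-2$ to time $t-1$. This advances the phase and gives (i), unless the counter is already in $\gamma_{T-1}$ at time $t-2$.

If it is, the pair is a rest. Reaching $\gamma_{T-1}$ takes $T-1$ normal steps, so $t>T$ and none of $t-T-1,\dots,t-3$ is a break either. Hence the last $T$ bits of $x_1\cdots x_t$ have period two. As $T\ge2(2^n+1)$, we obtain (ii). □

**Theorem 5** *Let $L$ satisfy the Hopfield condition and be recognized by a threshold automaton of dimension $n$. Then $L$ is recognized by a Hopfield neuromaton of size $99n+9$.*

**Proof:** The block named by the current label will hold the last two states of the automaton. A move performs a transition, and a rest exchanges the two states.

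Take the network of Lemma 5, and add a block $B_\ell$ of $2n$ neurons for each label $\ell$. The matrix of weights from $B_\ell$ to $B_{\ell'}$ is
$$U_{\ell'\ell}=\begin{pmatrix}W_\sigma&0\\ I&0\end{pmatrix}\ \text{ if $(\ell,\ell')$ is a move on $\sigma$},\qquad
U_{\ell'\ell}=\begin{pmatrix}0&I\\ I&0\end{pmatrix}\ \text{ if $(\ell,\ell')$ is a rest}.$$
For each move put also $U_{\ell\ell'}=U_{\ell'\ell}^{\mathsf T}$, and let all other matrices be zero. By $(*)$, no matrix is defined twice and the weights among the blocks are symmetric. Neuron $i$ of $B_{\ell'}$ has the excitation
$$\Bigl(\sum_\ell U_{\ell'\ell}B_\ell\Bigr)_i-1-M\operatorname{dist}(\lambda,\ell'),$$
where $\lambda$ is the state of the six label neurons and $M$ is the sum of the absolute values of all entries of all $U_{\ell'\ell}$. The neuron $out$ has the excitation $\sum_\ell(f,0)\cdot B_\ell-1$. Initially $B_{\lambda_0}$ holds $(z_0,z_{-1})$ with $z_{-1}=0$, while the other blocks and $out$ are zero.

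Because of the distance term, all blocks except $B_{\lambda_t}$ are zero at time $t$. Thus only the matrix $U_{\lambda_t\lambda_{t-1}}$ acts in step $t$. By induction, $B_{\lambda_t}$ holds $(z_t,z_{t-1})$ at time $t$, where
$$z_t=\begin{cases}H(W_{x_t}z_{t-1})&\text{after a move,}\\ z_{t-2}&\text{after a rest.}\end{cases}$$

We claim that the automaton accepts a string $v$ from the state $z_t$ iff $x_1\cdots x_tv\in L$. This is true for $t=0$. After a move it follows from the claim for $t-1$. After a rest, Lemma 5(ii) and Lemma 2 with $Q=2^n$ give
$$x_1\cdots x_tv\in L\iff x_1\cdots x_{t-2}v\in L,$$
so it follows from the claim for $t-2$.

Taking $v=e$, we see that $out$ is active at time $t+1$ iff $x_1\cdots x_t\in L$. Finally, apply Lemma 3 to three parts: the non-input neurons of Lemma 5, the union of the blocks, and $\{out\}$. The result is a Hopfield neuromaton of size $(3n+8)+48\cdot2n+1=99n+9$. □

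The theorem of Šíma and Wiedermann follows.

**Corollary 1** *A regular language $[\alpha]$ is a Hopfield language exactly when it satisfies the Hopfield condition. In that case it has a Hopfield neuromaton of size at most $198|\alpha|+9$. The linear order of this bound is optimal in the worst case.*

**Proof:** Combine Theorem 4, Lemma 1(i) and Theorem 5. The language $L_n$ of Theorem 3 satisfies the condition, because membership depends only on the last $n$ bits. This gives optimality. □

Using Lemma 1(ii) in place of Lemma 1(i), we obtain a stronger statement.

**Corollary 2** *If the language of a neuromaton of size $n$ satisfies the Hopfield condition, then it is recognized by a Hopfield neuromaton of size $99n+9$.*

## 7 Conclusions

We have obtained the characterization of Hopfield languages from one block construction, whose symmetry follows from $(*)$. It replaces the treatment of individual, overlapping and nested cycles in [11], and it works for any transition matrices. Corollary 2 does not follow from the bound for regular expressions, since these can be exponentially longer than equivalent neuromata [11].

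The counter also covers a case which the earlier argument passes over. There, a cycle spelling a power of a two-bit string is dismissed as either violating the Hopfield condition or being replaceable by an iteration of two bits. Such a replacement need not preserve linear size. For $k\ge3$ the language $[(0^k+0^{k+1})^\star]$ is cofinite in $[0^\star]$, so it satisfies the condition. It contains $0^{k^2-k-3}$ but not $0^{k^2-k-1}$. In a nondeterministic automaton without empty transitions whose simple cycles have length at most two, an accepting path which repeats a state can be lengthened by two. Any such automaton for this language therefore has more than $k^2-k-3$ states, whereas Theorem 5 gives a Hopfield neuromaton with $O(k)$ neurons.

## References

[1] de Bruijn, N. G. 1946. A Combinatorial Problem. Proceedings of the Koninklijke Nederlandse Akademie van Wetenschappen, 49, 758–764.

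[2] Goles, E., Fogelman-Soulié, F., Pellegrin, D. 1985. Decreasing Energy Functions as a Tool for Studying Threshold Networks. Discrete Applied Mathematics, 12, 261–277.

[3] Goles, E., Martínez, S. 1989. Exponential Transient Classes of Symmetric Neural Networks for Synchronous and Sequential Updating. Complex Systems, 3, 589–597.

[4] Goles, E., Olivos, J. 1980. Periodic Behaviour of Generalized Threshold Functions. Discrete Mathematics, 30, 187–189.

[5] Hopfield, J. J. 1982. Neural Networks and Physical Systems with Emergent Collective Computational Abilities. Proceedings of the National Academy of Sciences USA, 79, 2554–2558.

[6] Minsky, M. L. 1967. Computation: Finite and Infinite Machines. Prentice–Hall, Englewood Cliffs.

[7] Orponen, P. 1996. The Computational Power of Discrete Hopfield Nets with Hidden Units. Neural Computation, 8, 403–415.

[8] Parberry, I. 1994. Circuit Complexity and Neural Networks. MIT Press, Cambridge, Massachusetts.

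[9] Šíma, J. 1995. Hopfield Languages. Proceedings of SOFSEM'95, Springer–Verlag, LNCS 1012, 461–468.

[10] Šíma, J., Orponen, P., Antti-Poika, T. 2000. On the Computational Complexity of Binary and Analog Symmetric Hopfield Nets. Neural Computation, 12, 2965–2989.

[11] Šíma, J., Wiedermann, J. 1998. Theory of Neuromata. Journal of the ACM, 45, 155–178. (Theorem numbers refer to the authors' manuscript.)

[12] Thompson, K. 1968. Regular Expression Search Algorithm. Communications of the ACM, 11, 419–422.

[13] Wiedermann, J. 1994. Complexity Issues in Discrete Neurocomputing. Neural Network World, 4, 99–119.
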